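# Exact correction to the crowd-anticrowd formula in a reduced-space Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We calculate the fluctuations $\sigma$ of a Minority Game whose agents choose among their strategies with rank-dependent probabilities. We work in the reduced strategy space, with linear scoring and random histories, in the crowded limit $2^m/N\to0$. For each sample, $\sigma$ is given by an isotonic regression of the initial strategy counts. With two strategies per agent and fixed $m$, in the window where $\sigma$ is of order $\sqrt N$, the mean error of the crowd-anticrowd formula for $\sigma^2$ is $N/2^{m+2}$ times the mean number of distinct positive growth rates of the scores. At large $m$ this window is described by a closed-form curve with a continuous phase transition.

&nbsp;

In the Minority Game (MG) of Challet and Zhang [1], $N$ agents with $s$ strategies each try to join the smaller of two groups, given $m$ bits of common information. When $2^m\ll N$ they form crowds, and the fluctuation $\sigma$ of the attendance far exceeds the coin-toss value $\sqrt N/2$. Cavagna *et al.* [2] found that randomizing the choice of strategy can bring $\sigma$ below that value. Hart *et al.* [3] explained this by letting each agent play the worse of $s=2$ strategies with probability $\theta$. They subtracted the mean size of each anticrowd from that of its crowd. Pairing the best strategy with the worst, the second best with the second worst, and so on, they obtained

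$$\sigma_{\rm delta}^2=(1-2\theta)^2\,\frac{N^2}{12\cdot2^m}\,\big(1-4^{-(m+1)}\big).\tag{1}$$

Their estimates reproduce the simulated crossing of the coin-toss value. They fail near $\theta=1/2$, for which Ref. [3] gives a separate argument.

Equation (1) omits both the agents' coin flips and the unevenness of the initial deal of strategies. Each contributes a term of order $N$ to $\sigma^2$, comparable to the coin-toss variance itself. Why, then, should Eq. (1) locate the crossing, and what exactly is its error?

In this paper we answer this question in the reduced strategy space, using linear scoring and random information as in Ref. [2]. We find $\sigma$ for individual samples and any fixed $s$, as $2^m/N\to0$. For fixed $m$, in the window where $\sigma_{\rm delta}=O(\sqrt N)$, the sample average is

$$\mathbb E\,\sigma^2=\sigma_{\rm delta}^2+\frac N4\Big[1-\frac2s+\frac2s\,\frac{\mathbb E K}{2^m}\Big]+o(N).\tag{2}$$

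Here $K$ is the number of distinct positive rates at which strategy scores grow, and $\sigma_{\rm delta}$ is defined for general $s$ below. For $s=2$, and only then, the two omitted effects cancel apart from the term in $K$. We go on to evaluate the $s=2$ curve at large $m$. For the one-point scoring of Ref. [3] we obtain bounds only.

Later accounts of crowd-anticrowd theory remain approximate [4]. Generating functional methods treat the same stochastic rule, called multiplicative noise, in the full strategy space [5]. They give the stationary state in the ergodic phase, and $\sigma$ after a further approximation. Exact volatilities are known for a spherical variant [6] and for a population containing every possible agent once [7]. We know of no earlier exact expression for individual random samples of the present game.

Let $P=2^m$, and let $h_1\equiv1,h_2,\dots,h_P$ be the Walsh functions on $\{0,1\}^m$. The reduced strategy space consists of the $2P$ strategies $\pm h_j$, which we identify with the vectors $\pm e_j\in\mathbb R^P$. Strategy $r$ recommends the action $r\cdot h(\mu)=\pm1$ for history $\mu$, where $h=(h_1,\dots,h_P)$. Agent $i$ is dealt $s$ independent uniform strategies $r_{i1},\dots,r_{is}$.

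The score of $r$ is $r\cdot U(t)$, with $U(0)=0$. At each step every agent independently ranks her strategies, breaking ties at random, and plays the $k$-th best with probability $\theta_k$. We take $\theta_1\ge\dots\ge\theta_s$ and put $\varepsilon=\theta_1-\theta_s$, so that $\varepsilon=1-2\theta$ in Ref. [3]. Let $d(t)$ be the sum of the strategies played. Its $j$-th entry is the crowd using $h_j$ minus the anticrowd using $-h_j$. With $\mu(t)$ independent and uniform,

$$A(t)=d(t)\cdot h(\mu(t)),\qquad U(t+1)=U(t)-A(t)\,h(\mu(t)),\qquad \sigma^2=\tfrac14\langle A^2\rangle .\tag{3}$$

Thus $\sigma$ is measured about the attendance $N/2$. The brackets denote the long-time average, and our statements hold for all of its limit points. By the strong law for martingales, a bounded quantity has the same time average as its conditional expectation given the past. After the time average we take

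$$s\ge2\ \text{fixed},\qquad \alpha=P/N\to0,\qquad N\theta_s\to\infty ,\tag{4}$$

with $m$ either fixed or growing. Constants $C$ depend only on $s$, and random $o(\cdot)$ terms are meant in probability.

Let $w_{ik}(U)$ be the probability that agent $i$ plays $r_{ik}$, so that $w_{ik}\ge\theta_s$ and $|w_{ik}-1/s|\le\varepsilon$. The conditional mean of $d$ is

$$M(U)=\Omega+D(U),\qquad \Omega=\frac1s\sum_{i,k}r_{ik},\qquad D(U)=\sum_{i,k}\Big(w_{ik}(U)-\frac1s\Big)r_{ik}.$$

The vector $\Omega$ records the unevenness of the deal, and $\mathbb E|\Omega|^2=N/s$. Orthogonality of the Walsh functions gives

$$\mathbb E[\Delta U\mid U]=-M,\qquad \mathbb E[A^2\mid U]=|M|^2+\sum_i\Big(1-\Big|\sum_kw_{ik}r_{ik}\Big|^2\Big).\tag{5}$$

Crowd-anticrowd theory keeps only $\bar D(U)$, the average of $D(U)$ over the deal at fixed $U$. Suppose that no two distinct strategies are tied, and represent the rank of a random strategy as $\lceil2Pu\rceil$ with $u$ uniform on $(0,1)$. The probability $q_\ell$ of playing the strategy of rank $\ell$ is then the integral over $[(\ell-1)/2P,\ell/2P]$ of

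$$J(u)=s\sum_k\theta_k\binom{s-1}{k-1}u^{k-1}(1-u)^{s-k}.$$

Opposite strategies have opposite scores. Hence, if $|U_j|$ is the $k$-th smallest modulus, $\bar D_j=\Lambda_k\,{\rm sgn}\,U_j$, where $\Lambda_k=N(q_{P+1-k}-q_{P+k})$. The length of $\bar D$ is therefore the same for every such ranking, and we define

$$\sigma_{\rm delta}^2=\tfrac14|\Lambda|^2 .$$

For $s=2$ we have $\Lambda_k=\varepsilon N(k-\frac12)/P^2$, which gives Eq. (1). In general $-J'$ is a combination of the gaps $\theta_k-\theta_{k+1}$ with polynomial coefficients that are positive on $(0,1)$. For $\varepsilon>0$ it follows that

$$0<\Lambda_1<\dots<\Lambda_P,\qquad C^{-1}\varepsilon^2N^2/P\le|\Lambda|^2\le C\varepsilon^2N^2/P.\tag{6}$$

We need two polytopes. By the rearrangement inequality,

$$G(U):=U\cdot D(U)=\sum_i\max_\pi\sum_k\Big(\theta_{\pi(k)}-\frac1s\Big)\,r_{ik}\cdot U,$$

where $\pi$ runs over permutations. So $G$ is the support function of a polytope $\mathcal C_N$ containing $0$, and $D(U)$ is a point of $\mathcal C_N$ maximizing the scalar product with $U$. The average of $G$ over the deal is $\bar G(U)=\sum_k\Lambda_k|U|_{(k)}$, with the moduli in increasing order. This is the support function of $\mathcal C$, the convex hull of all signed permutations of $\Lambda$.

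Let $p_N$ and $p$ be the points of least norm in $\Omega+\mathcal C_N$ and $\Omega+\mathcal C$. Equivalently,

$$p_N=\arg\min_x\big[\tfrac12|x-\Omega|^2+G(-x)\big],\qquad p=\arg\min_x\big[\tfrac12|x-\Omega|^2+\bar G(x)\big].\tag{7}$$

The second minimizer has the signs of $\Omega$ and the same ordering of moduli, and $\bar G$ is linear on the cone of such vectors. Hence the sorted moduli of $p$ are the least-squares fit to the sequence $|\Omega|_{(k)}-\Lambda_k$ by a nonnegative, nondecreasing sequence. This isotonic regression is known in statistics from the SLOPE estimator [8]. With linear weights, the same pooling describes sticky gravitating particles on a line [9].

We first find the growth rates of the scores, for a fixed deal. That the MG minimizes a squared mean attendance is an idea of Ref. [10], and the estimate we use is of Blackwell's type [11]. Put $V(t)=U(t)+tp_N$. Its increments are bounded, and Eq. (5) gives

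$$\mathbb E\big[\Delta|V|^2\mid U\big]\le-2U\cdot(M-p_N)-2t\,p_N\cdot(M-p_N)+C_N ,$$

with $C_N$ independent of $t$. The first scalar product is nonnegative because $M$ maximizes the scalar product with $U$ over $\Omega+\mathcal C_N$. The second is nonnegative because $p_N$ has least norm there. Thus $\mathbb E|V(t)|^2\le C_Nt$. The Borel–Cantelli lemma along $t=n^2$, together with the bounded increments, gives $V(t)/t\to0$. Almost surely, therefore,

$$U(t)/t\to-p_N,\qquad\langle M\rangle=p_N .\tag{8}$$

Next we show that ties are rare. With probability at least $1-Pe^{-N/8}$, every history has at least $N/4$ agents whose strategies disagree on it. Each such agent takes either action with probability at least $\theta_s$. The usual bound on the largest atom of a sum of independent Bernoulli variables then shows that, given $U$ and $\mu$, no value of $A$ has probability above $\delta=C/\sqrt{N\theta_s}$.

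Two distinct strategies disagree on at least half of the histories. If $I_t$ indicates that they are tied, then $\mathbb E[I_{t+1}\mid U(t)]\le\frac12I_t+\delta$, so $\langle I\rangle\le2\delta$. Let $\tau(U)$ be the probability that two random strategies are distinct and tied. We have shown that $\langle\tau\rangle\le2\delta\to0$.

Let $U'$ be a small perturbation of $U$ that breaks all ties. An agent's contribution to $D$ changes only if she holds a distinct tied pair, so $\|\bar D(U)-\bar D(U')\|_1\le C\varepsilon N\tau(U)$. All entries of both vectors have modulus at most $s\varepsilon N/P$, and $|\bar D(U')|=|\Lambda|$. By Eq. (6),

$$\big|\,|\bar D(U)|^2-|\Lambda|^2\big|\le C\,\tau(U)\,|\Lambda|^2 .\tag{9}$$

Since the scores depend on the deal, we must bound $R(U)=D(U)-\bar D(U)$ uniformly in $U$. We have $\|R\|_1=\max y\cdot R$ over $y\in\{\pm1\}^P$. An agent's contribution to $y\cdot D$ has modulus at most $s\varepsilon$, and it is determined by the signs of $(r_{ik}-r_{il})\cdot U$ and $r_{ik}\cdot y$. Prescribing these signs defines a set of $s$-tuples of strategies. As $U$ and $y$ vary, these sets form a class of Vapnik–Chervonenkis dimension at most $CP$, because each is a Boolean combination of boundedly many half-space conditions in $\mathbb R^P$.

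For a class of dimension $n$ and $N$ independent samples, the largest deviation of a count from its mean has expectation at most $C\sqrt{Nn}$ [12]. Hence $\mathbb E\sup_U\|R\|_1\le C\varepsilon\sqrt{NP}$. Also $|R_j|\le\varepsilon(b_j+\mathbb Eb_j)$, where the number $b_j$ of copies of $\pm e_j$ in the deal is binomial and satisfies $\mathbb Eb_j^3\le C(N/P)^3$. Using $|R|^2\le\|R\|_1^{1/2}(\sum_j|R_j|^3)^{1/2}$ and the Cauchy–Schwarz inequality, we obtain

$$\eta:=\sup_U|R(U)|,\qquad\mathbb E\,\eta^2\le C\alpha^{1/4}|\Lambda|^2 .\tag{10}$$

The function $G-\bar G$ is piecewise linear with gradient $R$, so it is $\eta$-Lipschitz. In particular $\mathcal C_N$ and $\mathcal C$ lie within Hausdorff distance $\eta$. Minimality of the norms then gives $p\cdot(p_N-p)\ge-\eta|p|$ and $p_N\cdot(p-p_N)\ge-\eta|p_N|$. Adding these, and using $|p|,|p_N|\le|\Omega|$, yields

$$|p_N-p|^2\le2\eta\,|\Omega| .\tag{11}$$

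We can now average Eq. (5) over time. Its last sum is $N(1-1/s)+O(\varepsilon N)+o(N)$ by the law of large numbers, and $\varepsilon N\le C\sqrt{\alpha N}\,|\Lambda|$ by Eq. (6). For its first term we write

$$|M|^2=|D|^2-|\Omega|^2+2\,\Omega\cdot M .$$

Equations (9) and (10) give $\langle|D|^2\rangle=(1+o(1))|\Lambda|^2$. The remaining terms are affine in $M$, so Eqs. (8) and (11) determine their average. This proves our basic formula.

**Result 1.** *For the game (3) in the limit (4),*

$$\sigma^2=\sigma_{\rm delta}^2+\frac14\Big[N\Big(1-\frac1s\Big)-|\Omega|^2+2\,\Omega\cdot p\Big]+o\big(N+\sigma_{\rm delta}^2\big),\tag{12}$$

*where $p$ is the isotonic regression defined by Eq. (7).*

The first term in the bracket is the coin noise. The deal enters the second term with a minus sign. When $p=0$, the ranking adjusts until the crowds oppose $\Omega$ on average, and an uneven deal then lowers $\sigma$. The means of these two terms are $N(1-1/s)$ and $-N/s$, which cancel precisely at $s=2$.

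Since $h_1\equiv1$, the time average of $A$ is the first entry of $p_N$. The variance about a run's own mean is therefore obtained by subtracting $p_1^2/4$ from Eq. (12). At $s=2$ and $\theta=1/2$ we have $p=\Omega$, and for fixed $m$ this variance is asymptotically distributed as $\frac N8(1+\chi^2_{P-1}/P)$. Its mean is $\frac N4(1-2^{-(m+1)})$, the value found separately in Ref. [3].

To average the third term, fix $m$ and let each $\sqrt N(\theta_k-1/s)$ converge. Put $a=\sqrt{N/(sP)}$. Then $\Lambda/a$ tends to a vector $\lambda$, which is either zero or positive and strictly increasing. Also $\Omega/a$ tends in law to a standard Gaussian vector $Z$. By Skorokhod's representation we may assume that $\Omega/a\to Z$ and $\eta/a\to0$ almost surely. Then $p_N/a$ tends to the minimizer $\hat p=\hat p(Z)$ of

$$\Psi(x)=\tfrac12|x-Z|^2+\sum_k\lambda_k|x|_{(k)} .$$

Let $\hat K$ be the number of distinct nonzero moduli in $\hat p$. By Eq. (8), $K$ is the corresponding number for $p_N$. We claim that $K\to\hat K$ and $\mathbb E\,Z\cdot\hat p=\mathbb E\hat K$. Both are immediate if $\lambda=0$, so suppose otherwise.

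The point $Z-\hat p$ is the projection of $Z$ onto the convex hull of the signed permutations of $\lambda$. The relatively open normal cones of this polytope are the sets with a given pattern of signs and a given weak ordering of moduli. For almost every $Z$, the point $Z-\hat p$ lies in the relative interior of a face $F$, and $\hat p$ lies in the relative interior of the normal cone of $F$. The span $S$ of that cone has dimension $\hat K$. Near such a $Z$, the derivative of $\hat p$ is the orthogonal projection onto $S$. As $\hat p$ is Lipschitz, Gaussian integration by parts gives

$$\mathbb E\,Z\cdot\hat p=\mathbb E\,{\rm div}\,\hat p=\mathbb E\hat K .$$

This is the degrees-of-freedom identity of shape-restricted regression [13].

It remains to show that equal growth rates do not split at finite $N$. For a small vector $\xi=\xi_S+\xi_\perp$, with $\xi_S\in S$ and $\xi_\perp\perp S$,

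$$\Psi(\hat p+\xi)-\Psi(\hat p)=\tfrac12|\xi|^2+\max_{x\in F}\,(x-Z+\hat p)\cdot\xi .$$

The last term depends only on $\xi_\perp$. It is at least $\gamma|\xi_\perp|$ for some $\gamma>0$, because $Z-\hat p$ is relatively interior to $F$. By Eq. (7), $p_N/a$ minimizes $\Psi$ plus a function whose Lipschitz constant tends to zero. Once that constant is below $\gamma$, deleting a nonzero $\xi_\perp$ lowers the objective. So $p_N/a-\hat p$ eventually lies in $S$, and $p_N$ has the same zeros and equal moduli as $\hat p$. This proves the claim.

Finally, $\sigma^2/N$ is bounded by a constant times $1+|\Omega|^2/N$, which is uniformly integrable. We may therefore take expectations in Eq. (12).

**Result 2.** *For the game (3) with $m$ and $s$ fixed, let $N\to\infty$ with each $\sqrt N(\theta_k-1/s)$ convergent. Then Eq. (2) holds.*

From now on we take

$$s=2,\qquad m\to\infty,\qquad P/N\to0,\qquad(1-2\theta)\sqrt{2N/P}\to c\in[0,\infty).\tag{13}$$

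Equation (1) becomes $4\sigma_{\rm delta}^2/N\to c^2/6$. Let $f(z)={\rm erf}(z/\sqrt2)$ be the distribution function of the modulus of a standard Gaussian, and let $Q=f^{-1}$.

Any two entries of $\Omega/a$ tend to independent standard Gaussians, and their fourth moments are bounded. The empirical law of the moduli therefore converges in probability, together with its second moment. Equivalently, the step function $u\mapsto|\Omega|_{(\lceil uP\rceil)}/a$ tends to $Q$ in $L^2(0,1)$. The step function of $\Lambda/a$ tends to $cu$.

The step function of the sorted moduli of $p/a$ is the projection of the difference of these two step functions onto the cone of nonnegative, nondecreasing functions. Projection is a contraction, so we need only project $g(u)=Q(u)-cu$. This function is convex and vanishes at $0$. Its positive part $g_+$ is therefore nondecreasing, and is the required projection.

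Let $z_c$ be the largest solution of $z=cf(z)$. Substituting $u=f(z)$ and integrating by parts with $f''=-zf'$, we find

$$\frac{2\,\Omega\cdot p}{N}\to\int_0^1Qg_+\,du=\int_{z_c}^\infty z\,(z-cf)\,f'\,dz=\int_{z_c}^\infty(1-cf')\,f'\,dz .$$

Since $|\Omega|^2/N\to1/2$, Eq. (12) now gives the whole curve.

**Result 3.** *For the game (3) in the limit (13), $4\sigma^2/N$ tends in probability to*

$$v(c)=\frac{c^2}6+{\rm erfc}\Big(\frac{z_c}{\sqrt2}\Big)-\frac c{\sqrt\pi}\,{\rm erfc}(z_c).\tag{14}$$

*The limiting empirical law of the growth rates, in units of $a$, has an atom at zero of mass $f(z_c)$. This mass is positive exactly when $c>c_0=\sqrt{\pi/2}$.*

For $c\le c_0$ we have $z_c=0$, and $v$ is the parabola $1-c/\sqrt\pi+c^2/6$. Beyond $c_0$ it exceeds this parabola by $\int_0^{z_c}z(cf-z)f'\,dz$, which grows initially as $(c-c_0)^{5/2}$. The function $v$ is strictly convex, because $g_+$ is convex in $c$, and $v'(c_0)<0$. Its minimum thus lies strictly beyond the transition. Numerical evaluation of Eq. (14) puts it at $c\approx1.40$, where $\sigma$ is about $0.737$ times the coin-toss value.

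The curve returns to the coin-toss value at $c\approx2.43$, whereas Eq. (1) predicts $\sqrt6\approx2.45$. In this limit the crowd-anticrowd formula therefore locates the crossing value of $1-2\theta$ to within one percent.

For the parameters $N=101$, $m=2$ of Ref. [3], $c\approx7.1(1-2\theta)$. The correction in Eq. (14) is then about 5% of $c^2/6$ at $\theta=0.35$ and about 60% at $\theta=0.40$. This is where the simulated data flatten off. The comparison is only indicative, since those simulations use small $m$, real histories and one-point scoring.

The pairing of best with worst is exact for scores, but in this window it fails for the actual numbers $n_r$ of agents using each strategy. To see this, write $r^+=e_j$ for $r=\pm e_j$, and let $y_j=n_{e_j}+n_{-e_j}-N/P$. The conditional mean of $y$ is $\Omega^++D^+(U)$, where these vectors are defined as before with $r^+$ in place of $r$, and $\Omega^+$ is centred.

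Negating both of an agent's strategies reverses the sign of $w_{ik}-\frac12$ and leaves $r_{ik}^+$ unchanged. So $D^+(U)$ has mean zero over the deal, and the proof of Eq. (10) gives $\sup_U|D^+|=o(\sqrt N)$. The two-entry argument above gives $|\Omega^+|^2=N/2+o(N)$. The coin noise adds $N/2+o(N)$, so $\langle|y|^2\rangle=N+o(N)$. With $\bar n=N/2P$, in the limit (13),

$$\frac{\big\langle\sum_r(n_r-\bar n)(n_{-r}-\bar n)\big\rangle}{\big\langle\sum_r(n_r-\bar n)^2\big\rangle}=\frac{\langle|y|^2-|d|^2\rangle}{\langle|y|^2+|d|^2\rangle}\to\frac{1-v(c)}{1+v(c)} .\tag{15}$$

At the coin-toss crossing, crowd and anticrowd sizes are thus uncorrelated, although Eq. (1) is very accurate there.

We can also describe the transition point itself. Take $s=2$, let $N\to\infty$ at fixed $m$ with $c=c_0$, and afterwards let $m\to\infty$. By the proof of Result 2, the number of strategy pairs with zero growth rate tends in law to the number $L$ of zeros of $\hat p$. Isotonic regression takes the slopes of the greatest convex minorant of the partial sums. Hence $L$ is the largest minimizer over $0\le k\le P$ of

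$$W_k=\sum_{i\le k}\Big[Q(u_i)-c_0\,\frac{i-1/2}P\Big],$$

where $u_1<\dots<u_P$ are uniform order statistics. The series $Q(u)=c_0(u+\pi u^3/12+\cdots)$ has nonnegative coefficients. Write $u_i=\Gamma_i/\Gamma_{P+1}$, with $\Gamma_i$ the partial sums of independent unit exponentials. Donsker's theorem then gives, in law and locally uniformly in $t$,

$$c_0^{-1}P^{-1/5}\,W_{\lfloor tP^{4/5}\rfloor}\to Y(t)=\int_0^tB(t')\,dt'+\frac{\pi t^4}{48},$$

where $B$ is a standard Brownian motion.

For tightness, note that if $L\ge1$ then the $L$-th summand is nonpositive, which forces $L/P-u_L\ge\frac\pi{96}(L/P)^3$. Doob's inequality gives $\mathbb E\max_{i\le2\ell}(u_i-i/P)^2\le C\ell/P^2$. Hence ${\rm Prob}(\ell\le L\le2\ell)\le CP^4/\ell^5$, and summing dyadically gives ${\rm Prob}(L>TP^{4/5})\le CT^{-5}$.

A continuous Gaussian process whose increments all have nonzero variance almost surely has at most one minimizer [14], and $Y(t)\to\infty$. Moreover ${\rm Prob}(Y(t)<0)\to1/2$ as $t\to0$, so the minimizer is positive by Blumenthal's zero-one law. We conclude:

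**Result 4.** *For the game (3) with $s=2$ and $c=c_0$, taking $N\to\infty$ before $m\to\infty$, the number of strategy pairs with zero growth rate, divided by $2^{4m/5}$, tends in law to $\arg\min_{t\ge0}Y(t)$, which is almost surely positive.*

Finally we consider one-point scoring, still with random histories. This means taking $N$ odd and replacing $A$ by ${\rm sgn}\,A$ in the update of $U$. Equations (9) and (10), and the second identity in Eq. (5), do not depend on the scoring. Ties need a different argument.

Let $\phi_t(\omega)$ be the average of $e^{i\omega r\cdot U(t)}$ over all strategies $r$. Over the next $\ell$ steps, with histories $\mu_1,\dots,\mu_\ell$, each exponential is multiplied by $\prod_n[\cos\omega\pm i\,r\cdot h(\mu_n)\sin\omega]$, where the signs do not depend on $r$. Expand this product. The leading term contributes $\phi_t\cos^\ell\omega$. Every other term is bounded by a Walsh coefficient of $\cos(\omega U_j(t))$ or $\sin(\omega U_j(t))$, regarded as a function of $j$. The frequency of this coefficient is a sum modulo 2 of some of the $\mu_n$, so it is uniform and independent of $U(t)$. By Parseval's identity the coefficient has mean square at most $1/P$.

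The scores are integers, so $\tau\le\frac1{2\pi}\int_{-\pi}^{\pi}|\phi|^2\,d\omega$. Since $|\phi|\le1$, this gives

$$\mathbb E\big[\tau(U(t+\ell))\mid U(t)\big]\le C\ell^{-1/2}+2^\ell P^{-1/2}.$$

Choosing $\ell=\lfloor m/4\rfloor$ shows that $\langle\tau\rangle\to0$. In the limit (13) we therefore still have $\langle|D|^2\rangle/N\to c^2/6$. Also $|\Omega\cdot D|\le\bar G(\Omega)+\eta|\Omega|$, and $2\bar G(\Omega)/N\to c\int_0^1uQ\,du=c/\sqrt\pi$. Inserting these in Eq. (5) gives the following bounds.

**Result 5.** *In the reduced strategy space, with one-point scoring and random histories, in the limit (13),*

$$\Big|\frac{4\sigma^2}N-1-\frac{c^2}6\Big|\le\frac c{\sqrt\pi}+o(1).\tag{16}$$

In particular $4\sigma^2/N\ge1-3/(2\pi)-o(1)$ for every $c$. Linear scoring attains the lower bound in Eq. (16) exactly when $c\le c_0$.

In summary, with linear scoring and random histories the crowd-anticrowd count in the reduced strategy space extends to an asymptotically exact theory of individual samples. It succeeds at $s=2$ because the coin noise cancels the effect of the uneven deal. Its remaining error counts the groups of strategies whose scores drift apart. The exact value of $\sigma$ under one-point scoring, and the effect of real histories, are not determined by our argument.

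&nbsp;

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997); **256**, 514 (1998).

[2] A. Cavagna, J.P. Garrahan, I. Giardina and D. Sherrington, Phys. Rev. Lett. **83**, 4429 (1999).

[3] M. Hart, P. Jefferies, N.F. Johnson and P.M. Hui, *Generalized strategies in the Minority Game*, cond-mat/0006141.

[4] M.L. Hart and N.F. Johnson, cond-mat/0212088. For mixed populations see P. Jefferies, M. Hart, N.F. Johnson and P.M. Hui, cond-mat/0005043.

[5] A.C.C. Coolen, J.A.F. Heimel and D. Sherrington, cond-mat/0106635; A.C.C. Coolen and J.A.F. Heimel, cond-mat/0107600.

[6] T. Galla, A.C.C. Coolen and D. Sherrington, J. Phys. A **36**, 11159 (2003).

[7] G. Acosta, I. Caridi, S. Guala and J. Marenco, arXiv:1101.5828.

[8] M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E.J. Candès, Ann. Appl. Stat. **9**, 1103 (2015).

[9] Ph.A. Martin and J. Piasecki, J. Stat. Phys. **84**, 837 (1996).

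[10] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000).

[11] D. Blackwell, Pacific J. Math. **6**, 1 (1956).

[12] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Theorem 8.3.23.

[13] M. Meyer and M. Woodroofe, Ann. Statist. **28**, 1083 (2000); K. Minami, J. Multivariate Anal. **175**, 104546 (2020).

[14] J. Kim and D. Pollard, Ann. Statist. **18**, 191 (1990), Lemma 2.6.
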